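# On the global complexity of the MFR method for smooth functions in a fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Wang and Zhang showed that the modified Fletcher–Reeves (MFR) method with Armijo backtracking reaches $\|\nabla f(x)\|\le\epsilon$ within $\exp(O(\epsilon^{-2}))$ iterations. We ask how much of this growth can occur on one smooth function with a bounded level set. For $f\in C^p(R^n)$, $p\ge2$, we prove the bound $\exp(O(\epsilon^{-2n/p}\ln(1/\epsilon)))$. Conversely, for $n\ge4$, any given line search parameters and any $a<\min\{2,2(n-3)/p\}$, we construct a coercive $C^p$ function and a starting point that require at least $\exp(\epsilon^{-a})$ iterations for all small $\epsilon$. Thus the exponent 2 is optimal if $p\le n-3$ and can be lowered if $p>n$. For $C^\infty$ functions the bound becomes $\exp(\epsilon^{-o(1)})$, and for $n\ge4$ the $o(1)$ can tend to zero arbitrarily slowly.

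**Keywords.** The MFR method; global complexity bound; Lipschitz selection; Morse–Sard theorem.

**AMS subject classification.** 90C30, 65K05.

## 1 Introduction

We study the problem
$$\min f(x),\quad x\in R^n,\tag{1.1}$$
where $f$ is smooth and need not be convex. We write $g=\nabla f$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The first index $k$ with $\|g_k\|\le\epsilon$ is denoted by $J(\epsilon)$.

Few complexity bounds are known for nonlinear conjugate gradient methods without restarts. The nonconvex bounds in [2] use a restart test, and the Fletcher–Reeves bound in [4] assumes strong convexity and exact line searches. For the MFR method of Zhang, Zhou and Li [14], Liang, Wang and Zhang [8] obtained $\ln J(\epsilon)=O(\epsilon^{-2})$ from a Lipschitz gradient and a bounded level set. We know of no better published exponent for this method on general nonconvex functions.

In [8] the function is fixed while $\epsilon\to0$. For several other methods, this viewpoint improves $O(\cdot)$ bounds to $o(\cdot)$ bounds [7]. We ask whether a single very smooth function can keep the MFR method exponentially slow. The method is the following.

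**The MFR method:**

**Step 0.** Take $x_0\in R^n$, $\delta,\rho\in(0,1)$ and $\epsilon>0$, and put $k=0$.

**Step 1.** Terminate if $\|g_k\|\le\epsilon$.

**Step 2.** Put $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-\frac{d_{k-1}\cdot y_{k-1}}{\|g_{k-1}\|^2}\,g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,d_{k-1}.\tag{1.2}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha\, g_k\cdot d_k.\tag{1.3}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 1.1** Let $u_k=d_k/\|g_k\|^2$ and $u_{-1}=0$. By induction, (1.2) gives $g_k\cdot u_k=-1$ and
$$u_k=u_{k-1}-\frac{1+g_k\cdot u_{k-1}}{\|g_k\|^2}\,g_k.\tag{1.4}$$
This is a Kaczmarz step: $u_k$ is the orthogonal projection of $u_{k-1}$ onto $H_k=\{v:g_k\cdot v=-1\}$. Hence
$$\|u_k-v\|^2\le\|u_{k-1}-v\|^2+\operatorname{dist}(v,H_k)^2\quad\text{for all }v\in R^n.\tag{1.5}$$

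Fix $\delta$ and $\rho$. For an integer $p\ge2$, let $a(n,p)$ be the supremum of
$$\limsup_{\epsilon\to0}\frac{\ln\ln (J(\epsilon)+3)}{\ln(1/\epsilon)}$$
over all $f\in C^p(R^n)$ and all $x_0$ with a bounded level set. Together with [8], our results give
$$\min\Big\{2,\frac{2(n-3)}p\Big\}\le a(n,p)\le\min\Big\{2,\frac{2n}p\Big\}.\tag{1.6}$$
So the exponent starts to fall near $p=n$, which is also the threshold in the Morse–Sard theorem.

Section 2 proves the upper bound. It uses Yomdin's approximation by Taylor polynomials on a grid [13], the finiteness principle of Fefferman and Shvartsman [6], and a version for tuples of points of the talweg argument of D'Acunto and Kurdyka [3]. Section 3 proves the lower bounds. It starts from Powell's observation that the Fletcher–Reeves method can spiral slowly on a round quadratic [10], and from the fractal arcs of critical points of Whitney [12] and Norton [9].

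Throughout, $c$ and $C$ are positive constants that may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$.

## 2 The global complexity bound for $C^p$ functions

In this section we work under the following assumption, which implies that of [8].

**Assumption 1.**

(i) The level set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

(ii) $f\in C^p(R^n)$ for an integer $p\ge2$.

**Lemma 2.1.** [8, 14] *Under Assumption 1, $J(\epsilon)$ is finite, and $\alpha_k\ge C_1\|g_k\|^2/\|d_k\|^2$ for some $C_1>0$.*

With $\tau_k=\alpha_k\|g_k\|^2$, we therefore have
$$x_{k+1}=x_k+\tau_ku_k,\qquad \delta\tau_k\le f(x_k)-f(x_{k+1}),\qquad \tau_k\|u_k\|^2\ge C_1.\tag{2.1}$$
It suffices to bound $\|u_k\|$. We shall use (1.5) with $v=X(x_k)$, where $X$ is a Lipschitz field with $g\cdot X\approx-1$ on the current level of $f$. The next two lemmas supply such fields.

**Lemma 2.2.** [6, Theorem 1.1] *Let a nonempty compact convex subset of $R^n$ be assigned to each point of a metric space. Suppose that every subset of at most $2^n$ points has an $A$-Lipschitz selection, where $A>0$. Then the whole space has a $CA$-Lipschitz selection, with $C$ depending only on $n$.*

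A set is called $\kappa$-separated if its points have mutual distances at least $\kappa$.

**Lemma 2.3.** *Let $F=P+R$ on the closed unit ball $B\subset R^n$, where $P$ is a polynomial of degree less than $p$ and $|R|,\|\nabla R\|,\|\nabla^2R\|\le1$. Let $0<\kappa\le1/2$. There is a measurable $K_F:R\to[0,1]$ with*
$$\int K_F(t)\,dt\le C(n,p)\ln(1/\kappa)$$
*and the following property. If $K_F(t)<1$, then every $\kappa$-separated set $E\subset\{x\in B:|F(x)-t|\le\kappa\}$ carries a $K_F(t)$-Lipschitz field $X$ with $\nabla F\cdot X=-1$ and $\|X\|\le K_F(t)$.*

**Proof.** Fix $m\le2^n$. Call $(x_1,\dots,x_m)\in B^m$ a $t$-configuration if the numbers $\sigma_i=P(x_i)-t$ satisfy
$$|\sigma_i|\le2,\qquad |\sigma_i-\sigma_j|\le3\|x_i-x_j\|,\qquad \|x_i-x_j\|\ge\kappa\quad(i\ne j).$$
Any $m$ distinct points of a set $E$ as in the lemma form a $t$-configuration. Consider those $A$ for which there are vectors $X_i$ with
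$$\nabla P(x_i)\cdot X_i=1,\qquad\|X_i\|\le A,\qquad\|X_i-X_j\|\le A\|x_i-x_j\|.$$
The cost of the configuration is the smaller of 1 and the infimum of these $A$. Let $h_m(t)$ be the supremum of the costs of all $t$-configurations, or 0 if there are none.

These objects are semialgebraic jointly in $t$, $\kappa$ and the coefficients of $P$. By definable choice [5, Chapter 6], on $\{h_m>0\}$ we can select configurations $(x_i(t))$ of cost at least $h_m(t)/2$, semialgebraically in all these variables. Put $z_i(t)=(x_i(t),\sigma_i(t))$. By $C^1$ cell decomposition [5, Chapters 3 and 7], the set $\{h_m>0\}$ is a union of at most $C(n,p)$ points and open intervals, such that on each interval every coordinate of every $z_i$ and $z_i-z_j$ is $C^1$ and monotone. On these intervals let
$$V(t)=\sum_i\|z_i'(t)\|+\sum_{i<j}\frac{\|z_i'(t)-z_j'(t)\|}{\|x_i(t)-x_j(t)\|}.$$
The $z_i$ are bounded, and each coordinate $\psi$ of $z_i-z_j$ satisfies $|\psi|+\kappa\le4\|x_i-x_j\|$. On an interval of monotonicity, $\int|\psi'|/(|\psi|+\kappa)\le C\ln(1/\kappa)$. Hence $\int V\le C\ln(1/\kappa)$.

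Differentiating $P(x_i)=t+\sigma_i$ gives $\nabla P(x_i)\cdot x_i'=1+\sigma_i'$. If $V\le1/2$, take $X_i=x_i'/(1+\sigma_i')$. Then $\|X_i\|\le2V$ and
$$\|X_i-X_j\|\le2\|x_i'-x_j'\|+4\|x_j'\|\,|\sigma_i'-\sigma_j'|\le4V\|x_i-x_j\|.$$
So the cost is at most $4V$, and this is trivially true if $V>1/2$. Thus $h=\max_mh_m$ satisfies $\int h\le C\ln(1/\kappa)$.

Let $E\ne\emptyset$, so that $h(t)>0$, and suppose that $h(t)<1$. Apply Lemma 2.2 to the sets $\{v:\nabla P(x)\cdot v=1,\ \|v\|\le2h(t)\}$, $x\in E$. We get a field $X_0$ on $E$ with $\nabla P\cdot X_0=1$, whose norm and Lipschitz constant are at most $C_2h(t)$, where $C_2=C_2(n)\ge2$. Define $K_F=\min\{1,6C_2h\}$. If $K_F(t)<1$, then $\nabla R\cdot X_0$ is bounded by $1/6$ and is $2C_2h(t)$-Lipschitz. The field $X=-X_0/(1+\nabla R\cdot X_0)$ then has the required properties. □

We can now bound the number of iterations.

**Theorem 2.1.** *Let Assumption 1 hold. Then the MFR method satisfies*
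$$J(\epsilon)\le\exp\big(C\epsilon^{-2n/p}\ln(1/\epsilon)\big)\tag{2.2}$$
*for all small $\epsilon$, with $C$ independent of $\epsilon$. In particular, if $f\in C^\infty(R^n)$, then $\ln (J(\epsilon)+1)=O(\epsilon^{-a})$ for every $a>0$.*

**Proof.** Put $\ell=\epsilon^{2/p}$, $\kappa=\epsilon^4$ and $\omega=\epsilon^6$. Using a grid, cover $\Omega$ by at most $C\ell^{-n}$ balls $B_j$ with centres $b_j$, radius $\ell$ and bounded overlap. Choose them with a subordinate partition of unity $\{\varphi_j\}$ on $\Omega$ whose members are $C/\ell$-Lipschitz.

Let $\eta=C_3\epsilon^2=C_3\ell^p$. If $C_3\ge1$ is large enough, Taylor's theorem shows that each $F_j(y)=f(b_j+\ell y)/\eta$ satisfies the hypothesis of Lemma 2.3. For a large constant $C_4$, define $K(t)=C_4\eta^{-1}\max_jK_{F_j}(t/\eta)$. Then
$$K(t)\le C\epsilon^{-2},\qquad\int K(t)\,dt\le C\epsilon^{-2n/p}\ln(1/\epsilon).\tag{2.3}$$

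Let $E$ be a $\kappa$-separated subset of $\{x\in\Omega:|f(x)-t|\le\omega,\ \|g(x)\|>\epsilon\}$. We claim that there is a field $X$ on $R^n$ with
$$g\cdot X=-1\text{ on }E,\qquad\|X\|\le K(t),\qquad\operatorname{Lip}X\le K(t).\tag{2.4}$$
Write $K_j=K_{F_j}(t/\eta)/\eta$. If $\eta K_j<1$, rescaling the field of Lemma 2.3 gives $X_j$ on $E\cap B_j$ with
$$g\cdot X_j=-1,\qquad \|X_j\|\le\ell K_j,\qquad \operatorname{Lip}X_j\le K_j.$$
If $\eta K_j=1$, take $X_j=-g/\|g\|^2$. The same bounds hold up to a constant, because $\epsilon\le\ell$ and
$$\|X_j(x)-X_j(x')\|=\frac{\|g(x)-g(x')\|}{\|g(x)\|\,\|g(x')\|}\le C\epsilon^{-2}\|x-x'\|.$$
Each $\varphi_jX_j$, extended by zero, is $CK_j$-Lipschitz on $E$. Summing these fields and extending each coordinate from $E$ to $R^n$ proves (2.4).

Split $R$ into half-open intervals of length $\omega$. At most $C/\omega$ of them meet $f(\Omega)$. For such an interval $I$, the indices $k<J(\epsilon)$ with $f(x_k)\in I$ form a block of consecutive integers. Suppose that this block is nonempty and starts at $k_1$.

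Choose $t\in I$ with $\omega K(t)\le\int_IK$, and abbreviate $K(t)$ to $K$. Let $E$ be a maximal $\kappa$-separated set of iterates of the block, and take $X$ from (2.4). Every iterate of the block is within $\kappa$ of $E$, so
$$\operatorname{dist}(X(x_k),H_k)=\frac{|1+g_k\cdot X(x_k)|}{\|g_k\|}\le\frac{CK\kappa}\epsilon\le1.$$

Let $b=C\epsilon^{-2}$ be an upper bound for $1/\epsilon$ and for the function $K$. Put $W_k=\|u_k-X(x_k)\|^2+b^2$. Then $\|u_k\|^2\le2W_k$, and (2.1) gives $1\le2\tau_kW_k/C_1$. If $k$ and $k+1$ belong to the block, (1.5) yields
$$W_{k+1}\le\big(\|u_k-X(x_k)\|+K\tau_k\|u_k\|\big)^2+1+b^2\le e^{C(K+1)\tau_k}W_k.$$
By (2.1), these $\tau_k$ sum to at most $\omega/\delta$. Also, (1.5) with $v=0$ gives $\|u_{k_1}\|\le\|u_{k_1-1}\|+b$. Throughout the block we therefore have
$$\|u_k\|\le\big(\|u_{k_1-1}\|+4b\big)\exp\Big(C\int_I(K(t)+1)\,dt\Big).$$
Combining the blocks and using (2.3), we obtain
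$$\max_{k<J(\epsilon)}\|u_k\|\le C\epsilon^{-8}\exp\big(C\epsilon^{-2n/p}\ln(1/\epsilon)\big).$$
Finally, (2.1) gives $\delta C_1J(\epsilon)\le(f(x_0)-\min f)\max_{k<J(\epsilon)}\|u_k\|^2$, and (2.2) follows. □

**Remark 2.1** The stepsizes enter only through (2.1). The theorem therefore holds for any line search that ensures (1.3) and the stepsize bound of Lemma 2.1.

## 3 The lower bounds for the MFR method

In this section, $n\ge4$, and $\delta,\rho\in(0,1)$ are arbitrary. Write $R^n=Y\oplus Z$ with $Y=R^3$ and $Z=R^{n-3}$, and let $\pi_Y,\pi_Z$ be the orthogonal projections.

The iterates will travel around a closed polygon in $Y$. Near each vertex they spiral slowly in a quadratic valley, until a long trial step is accepted in the next valley. Each such jump multiplies their angular momentum by a constant. Meanwhile they drift along a fractal arc in $Z$, so that a new valley is waiting when they return to the same vertex.

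We first describe one valley. Below, $\mathrm i$ is the imaginary unit and $\|v\wedge v'\|$ is the area spanned by $v$ and $v'$.

**Lemma 3.1.** *Let $Q(x)=c_0+\frac\mu2\|\pi(x-z)\|^2$, where $\pi$ is an orthogonal projection and $0<\mu\le1$. Continue the MFR method on $Q$ from a pair $(x,u)$ with $\nabla Q(x)\cdot u=-1$. Put*
$$\xi=\pi(x-z),\qquad T=\mu\|\xi\wedge\pi u\|,\qquad m=u-\pi u,\qquad P=\operatorname{span}(\xi,\pi u),$$
*and suppose that $\mu T^2\ge2$. Identify $P$ isometrically with the complex plane so that $\pi u=(-1+\mathrm iT)\xi/(\mu\|\xi\|^2)$. Then $T$, $m$, $P$ and this relation are preserved, and:*

(i) *A trial step $\alpha$ changes $\xi$ to $(1+\alpha\mu(-1+\mathrm iT))\xi$ and moves $x$ by $\alpha\mu^2\|\xi\|^2m$ in $\ker\pi$. It satisfies (1.3) if and only if $\alpha\mu(1+T^2)\le2(1-\delta)$.*

(ii) *$\xi_{k+1}=\zeta\xi_k$ for a fixed $\zeta$ with $1-|\zeta|\asymp T^{-2}$ and $\arg\zeta\asymp T^{-1}$.*

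(iii) *$(I-\pi)(x_l-x_k)=\chi\mu(\|\xi_k\|^2-\|\xi_l\|^2)m$, where $\chi\in[\frac12,\frac1{2\delta}]$ depends only on $\mu,T,\delta,\rho$.*

**Proof.** A step adds a multiple of $\pi u$ to $\xi$, and (1.4) adds a multiple of the new $\xi$ to $u$. Both operations preserve $\xi\wedge\pi u$ and $m$. The formulas in (i) follow from $d=\mu^2\|\xi\|^2u$. The test (1.3) reads $(1-\alpha\mu)^2+(\alpha\mu T)^2\le1-2\delta\alpha\mu$, which is the stated condition.

Thus $\alpha=1$ is rejected, and the same $\alpha$ is accepted at every iteration, with $\alpha\mu(1+T^2)\in(2\rho(1-\delta),2(1-\delta)]$. Take $\zeta=1+\alpha\mu(-1+\mathrm iT)$ and $\chi=1/(2-\alpha\mu(1+T^2))$. Then $1-|\zeta|^2=\alpha\mu/\chi$, and (ii) and (iii) follow. □

**The arc.** Let $\gamma=1$ or $1<\gamma<n-3$. There is a map $\Gamma:[0,1]\to Z$ with
$$2|t-t'|^{1/\gamma}\le\|\Gamma(t)-\Gamma(t')\|\le C_\Gamma|t-t'|^{1/\gamma}.$$
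For $\gamma=1$ this is a segment, and for $\gamma>1$ it is Assouad's generalized Koch curve [1, Proposition 4.4]. Fix a multiple $N$ of 6 with $N\ge2(4C_\Gamma)^\gamma\ge16$, and put $\lambda=\rho^{-1/N}$.

**The polygon.** Choose an $N$-periodic sequence $q_i\in Y$ with $q_{i+1}-q_i=L_ie_i$ and $L_i>0$, such that:

- $e_{i-1},e_i,e_{i+1}$ are orthonormal, and $e_{i+3}=-e_i$;
- the $N$ vertices are distinct, and the plane $\Pi_i$ through $q_{i-1},q_i,q_{i+1}$ contains no other vertex;
- $L_{i-1}\notin\rho^jL_i[1,\lambda^2]$ for every integer $j$.

To obtain it, traverse $N/6$ times the closed hexagon whose edges run cyclically along the three axes, with lengths $1,\rho^{1/3},\rho^{2/3}$. Each edge resets one coordinate. Perturb the $N$ new coordinate values slightly so that they are distinct. The last condition holds because $\lambda^2<\rho^{-1/3}$.

Let $V_i\subset Y$ be closed balls of a common radius about the $q_i$. Take the radius so small that the $N$ balls are disjoint and:

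(V) $\Pi_i$ meets only $V_{i-1},V_i,V_{i+1}$. The distances from $q_i$ to points of $V_{i-1}$ avoid all the intervals $\rho^jL_i[1,\lambda^2]$. The distances from $q_i$ to points of $V_{i+1}$ avoid those with $j\neq0$.

**The scales.** Let $0<\eta\le1$. Let $\ell_i,r_i$ be positive sequences such that, for large $i$,
$$\sum_i\ell_i^\gamma<\infty,\quad\frac{\ell_{i+1}}{\ell_i}\to1,\quad r_i=o(\ell_i),\quad\frac{r_i}\lambda\le r_{i+1}\le r_i,\quad\ln\frac1{r_i}=o(i).\tag{3.1}$$
The construction starts at a large index $i_0$, chosen last. Constants in $O(\cdot)$ do not depend on $i$ or $i_0$.

Put $t_i=\sum_{j\ge i}\ell_j^\gamma$. Let $U_i\subset Z$ be the closed ball of radius $2C_\Gamma\ell_i$ about $\Gamma(t_i)$. If $|i-j|\ge N$, then $|t_i-t_j|\ge\frac N2\max\{\ell_i,\ell_j\}^\gamma$. The choice of $N$ gives
$$\operatorname{dist}(U_i,U_j)\ge|t_i-t_j|^{1/\gamma}\qquad(|i-j|\ge N).\tag{3.2}$$
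In particular, the sets $B_i=V_i\times U_i$ are pairwise disjoint. Put $W=(\bigcup_iV_i)\times Z$.

The next lemma constructs the iterates. The norm of a polynomial means the largest modulus of its coefficients.

**Lemma 3.2.** *Let (3.1) hold and let $i_0$ be large. There are quadratic polynomials $Q_i$, a vector $u_0\ne0$, and points $x_1,x_2,\dots$, divided into consecutive finite phases $i=i_0,i_0+1,\dots$, with the following properties. Use the values and gradients of $Q_i$ at the points of phase $i$, define $u_k$ by (1.4), and put $d_k=\|g_k\|^2u_k$. Then:*

(i) *$x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k\in\{1,\rho,\dots\}$ satisfies (1.3).*

(ii) *Phase $i$ has at least $\lambda^i$ points. They lie in the interior of $B_i$ and satisfy $\pi_Yx_k=q_i+O(r_i)$ and $\|g_k\|\ge cr_i^{1+\eta}$.*

(iii) *Let $x_k$ be in phase $i$ and let $\alpha\in\{1,\rho,\dots\}$ exceed $\alpha_k$. Either $x_k+\alpha d_k\notin W$, or this point lies in $B_j$ for some $j\in\{i,i+1\}$ and violates (1.3) when evaluated by $Q_j$.*

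(iv) *$\|Q_{i+N}-Q_i\|=O(r_i^\eta)$. If $r_{i-1}=r_{i+N+1}$, then $\|Q_{i+N}-Q_i\|=O(r_i^2)$.*

(v) *The point $x_0=x_1-u_0/\|u_0\|^2$ lies in the interior of $B_{i_0}$ and differs from every $x_k$, $k\ge1$.*

**Proof.** *Parameters.* Define the intended centres and jump lengths by
$$o_i=q_i+\lambda r_{i-1}e_i-r_ie_{i-1},\qquad\Lambda_i=L_i-\lambda r_{i-1}-r_{i+1},$$
so that
$$o_{i+1}=o_i+r_ie_{i-1}+\Lambda_ie_i+\lambda r_ie_{i+1}.\tag{3.3}$$
There is exactly one pair consisting of an integer $j_i$ and a number $\mu_i\in(\sqrt\rho\,r_i^\eta,r_i^\eta]$ such that
$$\rho^{j_i}\mu_iT_ir_i=\Lambda_i,\qquad\text{where }T_i=\mu_i\lambda^i.\tag{3.4}$$
By (3.1), $j_i>0$ and $T_i\ge r_i^{-10}$ for large $i$. Let $\chi_i$ be the constant of Lemma 3.1 for $\mu_i,T_i$. In error terms we write $r=r_i$, since neighbouring $r_j$ are comparable.

We shall take
$$Q_i(x)=c_i+\frac{\mu_i}2\|\pi_i(x-z_i)\|^2,$$
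where $\pi_i$ projects onto a three-dimensional subspace $Y_i$ containing $e_i$ and $e_{i+1}$. The first point of phase $i$ is $w_i=z_i+\bar\xi_i$, with $\bar\xi_i\in Y_i$. The vector $u$ of the step arriving there will satisfy
$$\|\bar\xi_i\wedge\pi_iu\|=\lambda^i,\qquad u-\hat m_i\in Y_i,\qquad\text{where }\ \hat m_i=\frac{\Gamma(t_{i+1})-\pi_Zw_i}{\chi_i\mu_i(\lambda^2r_{i-1}^2-r_i^2)}.\tag{3.5}$$
The update (1.4) at $w_i$ preserves (3.5). So Lemma 3.1 applies with $T=T_i$, with $m=m_i=(I-\pi_i)\hat m_i$, and with a plane $P_i\subset Y_i$.

Let $\nu_i$ be the unit normal of $P_i$ in $Y_i$ that is near $e_{i+1}$. Let $v_{i-1}$ be the unit direction of the arriving step. We shall prove by induction that
$$\|\pi_i-\pi_Y\|=O(r^3),\qquad\pi_Zw_i=\Gamma(t_i)+O(r),\tag{3.6}$$
$$E_i:=\|\bar\xi_i+\lambda r_{i-1}e_i\|+\|\pi_Yz_i-o_i\|+\|v_{i-1}-e_{i-1}\|+\|\nu_i-e_{i+1}\|=O(r^2).\tag{3.7}$$

For $i=i_0$, take $Y_i=Y$, $c_i=0$ and
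$$z_i=o_i+\Gamma(t_i),\qquad \bar\xi_i=-\lambda r_{i-1}e_i,\qquad u_0=\lambda^ie_{i-1}/\|\bar\xi_i\|+\hat m_i.$$

To keep the constants uniform, the inductive step uses the weaker bounds $E_i\le r^{3/2}$ and $\|\pi_Zw_i-\Gamma(t_i)\|\le1$, together with the first part of (3.6). Put $E=E_i+r^2$. We have $\|m_i\|=O(\mu_i^{-1}r^{-2})=O(r^{-3})$, whereas $\|\pi_iu_k\|\ge T_i\ge r^{-10}$ throughout the phase.

*Leaving phase $i$.* Put
$$\omega=1+\rho^{j_i}\mu_i(-1+\mathrm iT_i)=1+\mathrm i\Lambda_i/r_i+O(r^9).$$
Multiplication by $\mathrm i$ in $P_i$ is close to the rotation $-e_i\mapsto e_{i-1}\mapsto e_i$. Choose $\xi^*\in P_i$ so that $(-1+\mathrm iT_i)\xi^*$ is orthogonal to $e_{i-1}$ and
$$(z_i+\omega\xi^*)\cdot e_i=o_{i+1}\cdot e_i.$$
By (3.3), $\xi^*=r_i(e_{i-1}+O(E))$. In particular, $\|\xi^*\|\le\|\bar\xi_i\|/\sqrt\lambda$.

Follow the spiral of Lemma 3.1 until its radius drops below $\|\xi^*\|$. This takes at least $cT_i^2\ge\lambda^i$ steps. Within $O(T_i)$ further steps we reach an index $K$ with $\|\xi_K-\xi^*\|=O(r/T_i)$. End the phase there, and set
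$$\alpha_K=\rho^{j_i},\qquad w_{i+1}=x_K+\alpha_Kd_K,\qquad u=u_K,\qquad v_i=u/\|u\|.$$

By the choice of $\xi^*$, we have $v_i=e_i+O(E)$ and $\pi_iu\cdot e_{i-1}=O(\|u\|/T_i)$. The space $Y_i$ is close to $Y$ and contains $e_i,e_{i+1}$. So the distance of $\pi_iu$ from their span is at most $2|\pi_iu\cdot e_{i-1}|$. It follows that
$$\operatorname{dist}(v_i,\operatorname{span}(e_i,e_{i+1}))\le r^3.\tag{3.8}$$

By Lemma 3.1,
$$w_{i+1}=z_i+\omega\xi_K+\big[\chi_i\mu_i(\|\bar\xi_i\|^2-\|\xi_K\|^2)+\rho^{j_i}\mu_i^2\|\xi_K\|^2\big]m_i.$$
The last term is bounded and orthogonal to $Y_i$, so its $Y$-component is $O(r^3)$. The bracket equals the denominator in (3.5) up to a factor $1+O(E/r)$. Also $\mathrm i\xi_K/\|\xi_K\|=v_i+O(r^3)$. Hence, with the bounded number $\Lambda'=\Lambda_i\|\xi_K\|/r_i$,
$$\begin{aligned}\pi_Zw_{i+1}&=\Gamma(t_{i+1})+O(E/r),\\ \pi_Yw_{i+1}&=\pi_Yz_i+r_ie_{i-1}+\Lambda'v_i+O(r^2),\\ w_{i+1}\cdot e_i&=o_{i+1}\cdot e_i+O(r^3).\end{aligned}\tag{3.9}$$

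*Entering phase $i+1$.* Define $\hat m_{i+1}$ by (3.5) and put
$$Y_{i+1}=\operatorname{span}(u-\hat m_{i+1},\,e_{i+1},\,e_{i+2}).$$
By (3.8), $\|\pi_{i+1}-\pi_Y\|=O(r^3)$ with an absolute constant. The orthogonal projection $Y_{i+1}\to P_i$ is therefore onto, and its kernel is spanned by a unit vector $\nu'=\nu_i+O(r^3)$.

Let $e=\omega\xi_K/\|\omega\xi_K\|=v_i+O(r)$, and let $\tilde e=e+O(r^3)$ be a preimage of $e$ in $Y_{i+1}$. Set
$$\bar\xi_{i+1}=\sigma\tilde e-h\nu',\qquad\sigma=A_0r_i^2,\qquad z_{i+1}=w_{i+1}-\bar\xi_{i+1}.$$
The constant $A_0$ is fixed below and depends only on $\rho$ and the polygon. We have $v_i\cdot\nu_i=0$, $\pi_{i+1}u=\|u\|(v_i+O(r^3))$ and $\|u\|=(1+O(r^3))\lambda^i/\|\xi_K\|$. By continuity, some $h=\lambda r_i+O(r^2)$ gives $\|\bar\xi_{i+1}\wedge\pi_{i+1}u\|=\lambda^{i+1}$. With this $h$, (3.5) holds for $i+1$, and
$$\bar\xi_{i+1}=-\lambda r_ie_{i+1}+O(r^2).\tag{3.10}$$
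Choose $c_{i+1}$ so that the step from $x_K$ to $w_{i+1}$ satisfies (1.3) with equality. Then $c_{i+1}-c_i=O(r^2)$.

*The errors do not accumulate.* Since $\sigma/h=O(r)$ and $\tilde e=v_i+O(r)$, the plane $P_{i+1}$ has a basis within $O(r^2)$ of the orthonormal pair $v_i,\nu_i$. Hence $\nu_{i+1}=e_{i+2}+O(E)$, and both $\nu_{i+1}\cdot v_i$ and $\nu_{i+1}\cdot\nu_i$ are $O(r^2)$. Expand these two products and $v_i\cdot\nu_i=0$ about the frame $e_i,e_{i+1},e_{i+2}$. As $E^2=O(r^3)$ and $e_{i+2}=-e_{i-1}$, we find
$$\begin{aligned}\nu_{i+1}\cdot e_i&=-v_i\cdot e_{i+2}+O(r^2),\\ \nu_{i+1}\cdot e_{i+1}&=\nu_i\cdot e_{i-1}+O(r^2),\\ v_i\cdot e_{i+1}&=-\nu_i\cdot e_i+O(r^2).\end{aligned}$$
The first quantity is $O(r^2)$ by (3.8). The second is $O(r^2)$ by the first at the preceding index. The third is $O(r^2)$ by the second at the preceding index. At the start we use $\nu_{i_0}=e_{i_0+1}$ instead. The unit vectors $\nu_{i+1}$ and $v_i$ lie within $O(r^3)$ of $Y$, so
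$$\nu_{i+1}=e_{i+2}+O(r^2),\qquad v_i=e_i+O(r^2),$$
with uniform constants. Now (3.3), (3.9) and (3.10) give
$$\pi_Yz_{i+1}-o_{i+1}=(I-e_ie_i^T)(\pi_Yz_i-o_i)+O(r^2).$$
The product of three consecutive maps $I-e_ie_i^T$ vanishes on $Y$. Thus (3.7) holds for $i+1$ with a uniform constant, and (3.9) then gives (3.6). For large $i_0$ these imply the weaker bounds, which closes the induction.

By Lemma 3.1(iii) and (3.6), the $Z$-components of the points of phase $i$ stay within $O(r)=o(\ell_i)$ of the segment $[\Gamma(t_i),\Gamma(t_{i+1})]$. Their gradients have norm at least $\mu_i\|\xi_K\|$. This proves (i) and (ii). Part (v) holds because $\|x_0-x_1\|\le r_{i_0}^{10}$ and $\|\pi_Y(x_0-z_{i_0})\|>\|\bar\xi_{i_0}\|$.

*Proof of (iv).* By (3.6) and (3.7),
$$\Big\|Q_i-c_i-\frac{\mu_i}2\|\pi_Yx-o_i\|^2\Big\|=O(r^2).$$
This gives the first estimate. If $r_{i-1}=r_{i+N+1}$, then $o_{i+N}=o_i$ and $\Lambda_{i+N}=\Lambda_i$. Since $\lambda^N=1/\rho$, (3.4) also gives $\mu_{i+N}=\mu_i$. The second estimate follows.

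*Proof of (iii).* Let $x=x_k+\rho^jd_k\in W$, with $\rho^j>\alpha_k$. The direction $d_k$ makes an angle $O(r^3)$ with $Y$. Hence $x$ is bounded, and $\pi_Zx=\pi_Zx_k+O(r^3)$ lies in $U_i\cap U_{i+1}$. Moreover, $\pi_Yx$ is within $o(1)$ of $\Pi_i$, and (3.4) gives
$$\|\pi_Yx-q_i\|=\rho^{j-j_i}L_i\frac{\|\xi_k\|}{r_i}+o(1),\qquad1-o(1)\le\frac{\|\xi_k\|}{r_i}\le\lambda^2+o(1).$$
By (V), either $x\in B_i$, or $x\in B_{i+1}$ and $j=j_i$. In the first case $x$ is rejected by Lemma 3.1(i). This includes $k=K$, because $\rho^{j_i}\mu_iT_i^2>2$.

In the second case $k<K$. Write $\|\xi_k\|=(1+t)\|\xi_K\|$, where $0<t\le\lambda^2$. With $\alpha=\rho^{j_i}$, the right side of (1.3) is $c_i+\frac{\mu_i}2(1-2\delta\alpha\mu_i)\|\xi_k\|^2$. At index $K$ this equals $Q_{i+1}(w_{i+1})$. So at index $k$ it is at most
$$Q_{i+1}(w_{i+1})+2\lambda^2\mu_ir_i^2t.\tag{3.11}$$

Write $x-w_{i+1}=\Delta+\Delta'$, where $\Delta=\omega(\xi_k-\xi_K)\in P_i$ and $\Delta'\perp Y_i$. Lemma 3.1 gives $\|\Delta'\|\le C\mu_ir^2\|m_i\|t=O(t)$. With $D=\|\omega\xi_K\|=L_i+o(1)$, we have $\|De+\Delta\|=D(1+t)$. Therefore
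$$\|\Delta\|\ge Dt,\qquad e\cdot\Delta\ge Dt-\frac{\|\Delta\|^2}{2D}.$$
By construction, $\bar\xi_{i+1}\cdot\Delta=\sigma e\cdot\Delta$ exactly. Also $\bar\xi_{i+1}\cdot\Delta'=O(r^4t)$ and $\pi_{i+1}(\Delta+\Delta')=\Delta+O(r^3\|\Delta\|)$. Consequently
$$\frac{Q_{i+1}(x)-Q_{i+1}(w_{i+1})}{\mu_{i+1}}\ge\sigma Dt-\frac{\sigma\|\Delta\|^2}{2D}-O(r^4t)+\frac{\|\Delta\|^2}4\ge\frac{A_0L_ir_i^2t}2.$$
We have $\mu_{i+1}\ge\sqrt\rho\,\mu_i/\lambda$. So if $A_0>4\lambda^3/(\sqrt\rho\min_iL_i)$, then $Q_{i+1}(x)$ exceeds (3.11), and $x$ is rejected. □

We now join the polynomials $Q_i$ into one function.

**Lemma 3.3.** *Let (3.1) hold and let $p\ge2$. Suppose that, for some $s>\max\{p,\gamma\}$,*
$$r_i^2=O(\ell_i^s),\qquad\text{and}\qquad r_i^\eta=O(\ell_i^s)\ \text{ for those }i\text{ with }r_{i-1}\ne r_{i+N+1}.\tag{3.12}$$
*Then there are a coercive $f\in C^p(R^n)$ and a point $x_0$ such that $J(\epsilon)\ge\lambda^i$ whenever $i$ is large and $\epsilon<cr_i^{1+\eta}$. If (3.12) holds for every $s$, then $f$ can be taken in $C^\infty(R^n)$.*

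**Proof.** Let $i<j$ be congruent modulo $N$. By Lemma 3.2(iv), (3.12) and (3.2),
$$\|Q_j-Q_i\|\le C\sum_{i\le l<j}\ell_l^s\le C(t_i-t_j)^{s/\gamma}\le C\operatorname{dist}(U_i,U_j)^s.$$
Fix a residue class. On the compact set $\{\Gamma(0)\}\cup\bigcup U_i$, with $i$ in this class, define a polynomial-valued map $\Phi$ by $\Phi=Q_i$ on $U_i$ and $\Phi(\Gamma(0))=\lim Q_i$. It satisfies $\|\Phi(z)-\Phi(z')\|\le C\|z-z'\|^s$.

By Whitney's extension theorem [11], with all derivatives prescribed to be zero, a map with this property for some $s>p$ has a $C^p$ extension to $Z$. If it has the property for every $s$, it has a $C^\infty$ extension. The function $x\mapsto\Phi(\pi_Zx)(x)$ equals $Q_i$ on $Y\times U_i$. Since the $N$ balls $V_i$ are disjoint, smooth cutoffs combine these $N$ functions into one compactly supported $f_0$ with $f_0=Q_i$ on every $B_i$.

By Lemma 3.2(ii), the points $x_k$, $k\ge1$, lie in a compact subset of the interior of $W$. Choose a coercive $C^\infty$ function $G\ge0$ that vanishes near this subset and exceeds $2\sup|f_0|$ outside $W$. Put $f=f_0+G$. At each $x_k$, $k\ge1$, this function has the value and gradient used in Lemma 3.2. By part (iii) of that lemma, it rejects every trial step larger than $\alpha_k$.

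It remains to arrange the first step. Only finitely many iterates and rejected trial points lie in $B_{i_0}$. So some small ball about the point $x_0$ of Lemma 3.2(v) contains none of them, except possibly $x_0$ itself as a rejected point. Modify $f$ smoothly inside this ball so that $g_0=-u_0/\|u_0\|^2$, and so that $f(x_0)$ exceeds both its old value and $f(x_1)+\delta\|g_0\|^2$. Then $d_0/\|g_0\|^2=u_0$, the step $\alpha_0=1$ is accepted, and the MFR method generates $x_1,x_2,\dots$. Lemma 3.2(ii) gives the bound on $J(\epsilon)$. □

Two choices of the scales now give the lower bounds.

**Theorem 3.1.** *Let $n\ge4$ and $\delta,\rho\in(0,1)$.*

(i) *Let $p\ge2$ be an integer and let $0<a<\min\{2,2(n-3)/p\}$. There are a coercive $f\in C^p(R^n)$ and a point $x_0$ for which the MFR method has $J(\epsilon)\ge\exp(\epsilon^{-a})$ for all small $\epsilon$.*

(ii) *Let $\phi:(0,1]\to[1,\infty)$ satisfy $\sup_\epsilon\epsilon^a\phi(\epsilon)<\infty$ for every $a>0$. There are a coercive $f\in C^\infty(R^n)$ and a point $x_0$ for which the MFR method has $J(\epsilon)\ge\exp(\phi(\epsilon))$ for all small $\epsilon$.*

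**Proof.** (i) Choose an admissible $\gamma\le p$, a number $s>p$ and $\eta\in(0,1]$ such that $2\gamma/(s(1+\eta)^2)>a$. Put
$$\beta=\frac{s(1+\eta)}{2\gamma},\qquad r_i=\lambda^{-\lfloor\beta\log_\lambda i\rfloor}\asymp i^{-\beta}.$$
Let $b_i$ be the distance from $i$ to the set $S=\{j:r_j\ne r_{j-1}\}$, and define
$$\ell_i^\gamma=i^{-1-\eta}+(\ln i+b_i)^{-3}.$$
The set $S$ has a bounded number of elements in each interval $[2^l,2^{l+1})$. So the second terms sum to $O(l^{-2})$ over that interval, and $\sum\ell_i^\gamma<\infty$. Since $|b_{i+1}-b_i|\le1$, we have $\ell_{i+1}/\ell_i\to1$.

Next, $\ell_i^s\ge i^{-2\beta}\ge cr_i^2$, which also gives $r_i=o(\ell_i)$ because $s>2$. If $r_{i-1}\ne r_{i+N+1}$, then $b_i\le N+1$, and so $\ell_i^s\ge c(\ln i)^{-3s/\gamma}\ge r_i^\eta$ for large $i$. Thus (3.1) and (3.12) hold. Lemma 3.3 gives
$$\ln J(\epsilon)\ge c\,\epsilon^{-1/(\beta(1+\eta))}$$
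for small $\epsilon$, and $1/(\beta(1+\eta))>a$.

(ii) After adding $\ln(1/\epsilon)$ to $\phi$, we may assume that $\phi(\epsilon)\to\infty$ as $\epsilon\to0$. The numbers $\epsilon_j=\sup\{\epsilon:\phi(\epsilon)^2\ge j\}$ are positive and are $O(j^{-s})$ for every $s$. Take $\gamma=\eta=1$, $\ell_i=i^{-2}$ and
$$r_i=\sup_j\ \epsilon_j^{1/3}\exp\big(-\max\{0,\sqrt i-\sqrt j\}\big).$$
This sequence is nonincreasing, with $r_{i+1}/r_i\to1$ and $r_i\ge e^{-\sqrt i}$. Treating $j\le i/4$ and $j>i/4$ separately shows that $r_i=O(i^{-s})$ for every $s$. So Lemma 3.3 provides a $C^\infty$ function.

For small $\epsilon$, let $i=\lfloor\phi(\epsilon)^2\rfloor$. Then $\epsilon\le\epsilon_i\le r_i^3<cr_i^2$, and hence $\ln J(\epsilon)\ge i\ln\lambda\ge\phi(\epsilon)$. □

**Remark 3.1** Part (ii) is an exact converse to the $C^\infty$ statement of Theorem 2.1. For example, there is a coercive $C^\infty$ function of four variables on which $J(\epsilon)\ge\exp(\epsilon^{-1/\ln\ln(1/\epsilon)})$ for all small $\epsilon$. The MHS method of [8] has a polynomial bound on the same function.

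## 4 Conclusions

On a fixed function with a bounded level set, the exponential complexity of the MFR method is governed by the ratio of dimension to smoothness, as (1.6) shows. For $C^\infty$ functions of at least four variables, the worst case is exactly $\exp(\epsilon^{-o(1)})$, so infinite differentiability does not make the method polynomial. For finite $p>n-3$, we have not closed the gap between the two sides of (1.6). Our lower bounds also leave the dimensions $n\le3$ untreated.
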